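\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hP}{\widehat{\mathcal P}}
\newcommand{\hh}{\widehat h}

\title{An Elementary Proof of the Optimistic Oracle Inequality\\
for Covariate-Overlap Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-overlap regularized multi-task learning (COVER-MTL) estimates a
shared representation and a pooling penalty from the same data. Its main
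guarantee, due to Sui, Xu, Bai and Qu, is an optimistic end-to-end oracle
inequality, proved through local Rademacher theory and uniform matrix
perturbation bounds. We give a short, self-contained proof that uses neither.
The penalty is needed only at one fixed comparator, where it is dominated by an
average of independent variables. The risk is controlled by approximating
absolute residuals from below, so that each predictor receives a deviation
bound proportional to its own residual norm. The only concentration tools are
the scalar inequalities of Chebyshev, Hoeffding and Bernstein. The argument
also removes a sample-size condition, removes the logarithms from the
task-specific coefficient term, and reduces the overlap-estimation term. The
companion global oracle inequality follows in a few more lines.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When related prediction tasks have different covariate distributions, their
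data support pooling in some directions and not in others. The COVER-MTL
estimator of \citet{sui} responds by weighting differences between
task-specific coefficients with overlap matrices, computed from a learned
representation. Its main guarantee is an optimistic oracle inequality
\citep[Section~4.3.4]{sui}, in which the stochastic prediction error decreases
with the risk of the regularized oracle. This paper asks how much
empirical-process theory that guarantee requires.

Two features make the result appear difficult. First, the penalty is a
nonlinear function of sample second moments of a learned representation.
\citet{sui} estimate those moments uniformly over the representation class and
then apply a resolvent bound. Second, the rate must adapt to the unknown risk.
For this they use a Gaussian comparison, an entropy bound for smooth losses, a
transfer from empirical to population localization, and concentration of
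suprema on a sequence of risk shells. The substantial steps of this second part
are imported from earlier work.

That work falls into two broad groups. The first obtains optimistic rates from
local Rademacher fixed points \citep{bousquet,bartlett}. Closest to our setting
are \citet{srebro}, who combine this theory with Dudley's integral and the
fat-shattering covering bound of \citet{abch}, and \citet{watkins}, who extend
their approach to multi-task representation learning. The second group
symmetrizes a relative deviation directly \citep{vc,panchenko,cortes}. In
particular, \citet{panchenko} combines a ghost sample with chaining under an
entropy condition, and obtains tail bounds from an inequality of Talagrand. For
Gaussian designs, \citet{zhou} express optimistic rates as a comparison of the
square roots of population and empirical risk.

We follow the second route and use the square-root formulation. Two
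observations shorten the proof. The empirical penalty is nonnegative, so it can
be discarded at the estimator; at a fixed comparator it is a minimum, so it is
bounded by its value at the population minimizer. That value is an ordinary
sample average. Next, if absolute residuals are approximated from below, every
chaining increment of the squared loss is bounded by a multiple of the residual
itself. One union bound therefore treats all risk levels together. Localized
classes, fixed points, peeling, concentration of suprema, Gaussian comparison
theorems and matrix perturbation all disappear from the proof of the optimistic
inequality.

The individual devices have precedents. From \citet{srebro} we retain the idea
of chaining a smooth loss along sup-norm covers, and of bounding shattered sets
by repeating points. We construct the covers by halving the number of shattered
sets, an argument of \citet[Theorem~12]{ahhm}; \citet{aiyer} have also used
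that theorem to bound sup-norm covering numbers. The ghost-sample step follows
\citet{vc} and \citet{panchenko}. The overlap matrix is twice the parallel sum
of \citet{anderson}, and its variational form is how \citet{sui} motivate and
compute their penalty. Our contribution is the short route through these ideas.
Each is proved below in the form needed.

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states
the oracle inequalities, and Section~\ref{sec:discussion} discusses their
scope. Appendices~\ref{app:supp} and~\ref{app:main} contain the complete
proofs.

\section{The COVER-MTL Method}\label{sec:method}

This section recalls the model and estimator of \citet{sui}.

\subsection{Preliminaries}

Write \([m]=\{1,\ldots,m\}\) and \(\|v\|_A^2=v^\top Av\), and let \(A^\dagger\)
be the Moore--Penrose inverse. There are \(T\ge2\) tasks and \(N=Tn\)
independent observations \((X_{ti},Y_{ti})\sim\mathbb P_t\), \(t\in[T]\),
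\(i\in[n]\), with covariates in a common space \(\mathcal X\subseteq\R^p\).
Expectation under \(\mathbb P_t\) is \(\E_t\). The letter \(C\) denotes a
universal constant that may change between occurrences. As usual, estimators
and suprema are assumed measurable.

Let \(\cG\) and \(\cZ\) be classes of functions from \(\mathcal X\) to \(\R\)
and to \(\R^d\), respectively. The model class \(\cH\) consists of all
\(h=(g,z,\beta_1,\ldots,\beta_T)\) with \(g\in\cG\), \(z\in\cZ\),
\(\|\beta_t\|_2\le B_\beta\) and \(\sum_t\beta_t=0\). The task-\(t\) predictor
is \(f_{h,t}(x)=g(x)+z(x)^\top\beta_t\), and the risks are
\[
\cR(h)=\frac1{2T}\sum_{t}\E_t\{Y-f_{h,t}(X)\}^2,
\qquad
\hR(h)=\frac1{2N}\sum_{t,i}\{Y_{ti}-f_{h,t}(X_{ti})\}^2.
\]
The excess risk is \(\cE(h)=\cR(h)-\cR(f^\ast)\), where \(f^\ast\) collects the
true conditional means.

\subsection{Covariate-Overlap Penalty and Estimator}

For \(z\in\cZ\), put \(\Sigma_t=\E_t\{z(X)z(X)^\top\}\) and
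\(\Omega_{ts}=2\Sigma_t(\Sigma_t+\Sigma_s)^\dagger\Sigma_s\). For
\(\lambda\ge0\), the population penalty is
\[
\cP_\lambda(h)=\frac{\lambda}{T(T-1)}\sum_{t<s}
\|\beta_t-\beta_s\|_{\Omega_{ts}}^2 .
\]
Replacing each \(\Sigma_t\) by
\(\widehat\Sigma_t=n^{-1}\sum_i z(X_{ti})z(X_{ti})^\top\) gives
\(\hP_\lambda(h)\). The estimator \(\hh\) is any minimizer of
\(\hR+\hP_\lambda\) over \(\cH\). Its benchmark is
\[
R_\lambda^\ast=\inf_{h\in\cH}\{\cR(h)+\cP_\lambda(h)\}.
\]

\section{Theoretical Properties}\label{sec:theory}

We first fix the assumptions and rates, and then state the global and
optimistic inequalities. The latter is the main result.

\subsection{Function Classes and Complexity Measures}

Both assumptions are taken from \citet{sui}.

\begin{assumption}[Bounded classes]\label{ass:bounded}
Under every task, \(|Y|\le B_Y\) almost surely. Moreover, \(|g(x)|\le B_g\) and
\(\|z(x)\|_2\le B_z\) for all \(g\in\cG\), \(z\in\cZ\) and \(x\in\mathcal X\).
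\end{assumption}

\begin{assumption}[Second moments]\label{ass:spectrum}
There are constants \(0<m_z\le M_z<\infty\) with
\(m_zI_d\preceq\Sigma_t\preceq M_zI_d\) for all \(z\in\cZ\) and \(t\in[T]\).
\end{assumption}

Set \(b=B_zB_\beta\), \(B=B_Y+B_g+b\), \(\kappa=M_z/m_z\) and
\(\Lambda=\log(1/\delta)\). All residuals lie in \([-B,B]\). Throughout,
\(\sigma\), \(\gamma\) and \(\eta\), with subscripts, denote independent
uniform signs, standard Gaussian variables and standard Gaussian vectors in
\(\R^d\). The worst-case Gaussian complexities are\footnote{\citet{sui} take
these suprema over ``admissible'' covariate arrays. We read this as arrays in
the common space \(\mathcal X\), because their inequality would fail if each
entry were confined to the support of its own task. To see this, take \(n=T\),
\(d=1\), \(\cZ=\{1\}\), \(B_\beta=1/N\), \(B_Y=B_g=B_z=1\), \(Y=0\),
\(\lambda=0\), and disjoint supports. Let task 1 be uniform on \(2n\) points,
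and let \(\cG\) consist of the indicators of subsets of those points. The
confined definition gives \(r_N=O(T^{-2}\log^4T)\), while the indicator of the
unobserved points is an empirical minimizer with excess risk at least
\(1/(4T)\).}
\[
\mathscr G_N(\cG)=\sup_{x\in\mathcal X^N}\E\sup_{g\in\cG}
\Big|\frac1N\sum_{j=1}^N\gamma_jg(x_j)\Big|,
\qquad
\mathscr G_N(\cZ)=\sup_{x\in\mathcal X^N}\E\sup_{z\in\cZ}
\Big|\frac1N\sum_{j=1}^N\eta_j^\top z(x_j)\Big|,
\]
and we abbreviate \(G=\mathscr G_N(\cG)+B_\beta\mathscr G_N(\cZ)\). The
Rademacher complexities are
\[
\mathscr R_N(\mathcal F)=\E\sup_{h\in\cH}
\Big|\frac1N\sum_{t,i}\sigma_{ti}f_{h,t}(X_{ti})\Big|,
\qquad
\widetilde{\mathscr R}_n(\cZ)=\max_{t,j,k}\E\sup_{z\in\cZ}
\Big|\frac1n\sum_{i}\sigma_{ti}z_j(X_{ti})z_k(X_{ti})\Big|.
\]
The rates of \citet{sui} are
\begin{align*}
\sqrt{r_N}&=\Big(G+b\sqrt{d/n}\Big)\log^2(eN)
+\frac{(B_g+b)\log(eN)+B}{\sqrt N},\\
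r_{\Sigma,n}(\delta)&=2d\,\widetilde{\mathscr R}_n(\cZ)
+dB_z^2\sqrt{2\log(Td^2/\delta)/n},
\qquad
\Delta=14\lambda B_\beta^2\kappa^2r_{\Sigma,n}(\delta).
\end{align*}
Our proof produces instead
\[
e_N=G\log^2(eN)+b\sqrt{d/n}+B\sqrt{\Lambda/N},
\qquad
D=2\lambda\kappa b^2\sqrt{2\Lambda/N}.
\]
Comparing the definitions term by term gives
\begin{equation}\label{eq:compare}
e_N^2\le2\Big(r_N+\frac{B^2\Lambda}N\Big),
\qquad
D\le\frac{\Delta}{7\kappa d\sqrt T}.
\end{equation}

\subsection{Global Oracle Inequality}

\begin{theorem}[Global oracle inequality]\label{thm:global}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:spectrum}, for
\(0<\delta<1/2\), with probability at least \(1-2\delta\),
\[
\cE(\hh)\le\inf_{h\in\cH}\{\cE(h)+\cP_\lambda(h)\}
+2B\,\mathscr R_N(\mathcal F)+B^2\sqrt{\frac{\Lambda}{2N}}+D .
\]
\end{theorem}

By \eqref{eq:compare}, this implies the bound of \citet[Section~4.3.3]{sui},
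which has \(8B\) in place of \(2B\) and \(2\Delta\) in place of \(D\).
Appendix~\ref{app:main} contains the proof.

\subsection{Optimistic Oracle Inequality}

\begin{theorem}[Optimistic oracle inequality]\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:spectrum}, for
\(0<\delta<1/3\), with probability at least \(1-3\delta\),
\begin{equation}\label{eq:root}
\sqrt{\cR(\hh)}\le\sqrt{R_\lambda^\ast+D}+Ce_N .
\end{equation}
On the same event,
\begin{equation}\label{eq:optimistic}
\begin{aligned}
\cE(\hh)\le{}&\inf_{h\in\cH}\{\cE(h)+\cP_\lambda(h)\}+\Delta\\
&+C\left[\sqrt{(R_\lambda^\ast+\Delta)
\Big\{r_N+\frac{B^2\log(1/\delta)}N\Big\}}
+r_N+\frac{B^2\log(1/\delta)}N\right].
\end{aligned}
\end{equation}
\end{theorem}

Inequality \eqref{eq:optimistic} is the full conclusion of
\citet[Section~4.3.4]{sui}, with constant one in front of \(\Delta\). Their
hypothesis \(r_{\Sigma,n}(\delta)\le m_z/2\) is not needed, so the empirical
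second-moment matrices may be singular. Inequality \eqref{eq:root} is sharper
in two further respects. The coefficient term \(b\sqrt{d/n}\) carries no
logarithm. The overlap term \(D\) uses all \(N\) observations and does not
involve the complexity of \(\cZ\). Appendix~\ref{app:main} derives the theorem
from the auxiliary results in Appendix~\ref{app:supp}.

\section{Discussion}\label{sec:discussion}

The prediction guarantees for COVER-MTL do not depend on accurate estimation of
the learned overlap matrices. They require only that the empirical penalty not
overcharge a good fixed predictor. Accordingly, Assumption~\ref{ass:spectrum}
is used only at the comparator. If \(\hh\) minimizes the criterion up to an
error \(\varepsilon_{\mathrm{opt}}\), the same proofs give
Theorem~\ref{thm:global} and \eqref{eq:root} with
\(D+\varepsilon_{\mathrm{opt}}\) in place of \(D\).

Two limitations remain. First, interpreting the fitted overlap matrices still
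calls for uniform bounds such as those of \citet{sui}. Second, we retain their
factor \(\log^2(eN)\) on the shared classes. \citet{srebro} state a single-task
bound with exponent \(3/2\), which our argument does not recover.

\appendix
\bigskip
\noindent\emph{Appendix organization.}
Appendix~\ref{app:supp} states and proves four auxiliary results.
Appendix~\ref{app:main} assembles the two theorems.

\section{Supplementary Theory for Section~\ref{sec:theory}}\label{app:supp}

Besides the inequalities of Jensen and Chebyshev, Theorem~\ref{thm:main} uses
the following textbook facts \citep{blm,vershynin}.
\begin{itemize}
\item If \(\bar\xi\) is an average of \(N\) independent variables in \([0,c]\)
and \(\mu=\E\bar\xi\), then each of
\(\bar\xi\le\mu+c\sqrt{\Lambda/(2N)}\) (Hoeffding) and
\(\bar\xi\le\mu+\sqrt{2c\mu\Lambda/N}+c\Lambda/N\) (Bernstein) holds with
probability at least \(1-\delta\).
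\item For fixed \(w\in\R^N\) and \(y>0\),
\(\Pr\{\sum_j\sigma_jw_j>\|w\|_2\sqrt{2y}\}\le e^{-y}\) (Hoeffding).
\item A Euclidean ball of radius \(r\) in \(\R^d\) contains an
\(\varepsilon\)-net of at most \((1+2r/\varepsilon)^d\) points.
\end{itemize}

\subsection{The Penalty at a Fixed Comparator}

\begin{lemma}[One-sided penalty bound]\label{lem:penalty}
The empirical penalty is nonnegative on \(\cH\). Under
Assumptions~\ref{ass:bounded} and~\ref{ass:spectrum}, for each fixed
\(h\in\cH\) and \(0<\delta<1\), we have \(\hP_\lambda(h)\le\cP_\lambda(h)+D\)
with probability at least \(1-\delta\).
\end{lemma}

\subsection{Prediction Complexity}

The next three results pass from Gaussian complexity to covers, from covers to
signed sums, and from signed sums to risk.

\begin{lemma}[Covering by halving]\label{lem:cover}
Let \(A\subseteq[-B,B]^N\) be nonempty, and suppose that
\begin{equation}\label{eq:width}
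\E\sup_{u\in A}\sum_{j=1}^N\gamma_ju_{i_j}\le NG
\qquad\text{for every list }(i_1,\ldots,i_N)\in[N]^N .
\end{equation}
For \(0<\varepsilon\le B\), the set \(A\) is a union of at most
\(\exp\{73NG^2\varepsilon^{-2}\log^2(6NB/\varepsilon)\}\) sets of sup-norm
diameter at most \(\varepsilon\).
\end{lemma}

From now on, enumerate the pairs \((t,i)\) by \(j\in[N]\), and let \(t(j)\) be
the task of index \(j\). On a sample \((x_j,y_j)_{j\in[N]}\), the residual
vector \(u(h)\) has entries \(y_j-f_{h,t(j)}(x_j)\).

\begin{proposition}[Signed squared residuals]\label{prop:signs}
Suppose Assumption~\ref{ass:bounded} holds and \(0<\delta<1/3\), and fix a
sample in \((\mathcal X\times[-B_Y,B_Y])^N\). With probability at least
\(1-\delta/4\) over the signs,
\[
\sum_{j=1}^N\sigma_ju_j(h)^2\le C_0\sqrt N\,e_N\,\|u(h)\|_2
\qquad\text{for all }h\in\cH,
\]
where \(C_0\) is a universal constant.
\end{proposition}

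\begin{lemma}[Square-root risk comparison]\label{lem:root}
Under Assumption~\ref{ass:bounded}, for \(0<\delta<1/3\), we have
\(\cR(\hh)^{1/2}\le\hR(\hh)^{1/2}+Ce_N\) with probability at least
\(1-\delta\).
\end{lemma}

\subsection{Proofs of the Supplementary Results}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Let \(A,A'\succeq0\) and \(S=A+A'\). The range of \(S\) contains that of
\(A'\), so \(\|w\|_A^2+\|w-v\|_{A'}^2\) is minimized at \(w=S^\dagger A'v\).
The minimum is \(v^\top(A'-A'S^\dagger A')v=v^\top AS^\dagger A'v\). Hence
\begin{equation}\label{eq:parallel}
\|\beta_t-\beta_s\|_{\Omega_{ts}}^2
=2\min_{a\in\R^d}\big\{\|\beta_t-a\|_{\Sigma_t}^2
+\|\beta_s-a\|_{\Sigma_s}^2\big\},
\end{equation}
and likewise for the empirical matrices. In particular, \(\hP_\lambda\ge0\).

Fix \(h\), and let the nonrandom vector \(a_{ts}=a_{st}\) attain the population
minimum. Comparison with \(a=0\) gives
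\(m_z\|\beta_t-a_{ts}\|_2^2\le2M_zB_\beta^2\), so
\[
p_t(x)=\frac{2\lambda}{T-1}\sum_{s\ne t}\{z(x)^\top(\beta_t-a_{ts})\}^2
\in[0,4\lambda\kappa b^2].
\]
Inserting \(a_{ts}\) into the empirical version of \eqref{eq:parallel} yields
\(\hP_\lambda(h)\le N^{-1}\sum_{t,i}p_t(X_{ti})\). The right side has mean
\(\cP_\lambda(h)\), and Hoeffding's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put \(\tau=\varepsilon/2\). A \emph{test} is a pair \((i,c)\) with \(i\in[N]\)
and \(c\in\tau\mathbb Z\cap[-B,B]\). The number \(J\) of tests satisfies
\(J+1\le6NB/\varepsilon\). A vector \(u\) is \emph{low} at \((i,c)\) if
\(u_i\le c\), and \emph{high} if \(u_i\ge c+\tau\). A set \(F\subseteq A\)
\emph{shatters} a set of tests if every high--low pattern on those tests is
realized by a member of \(F\). Let \(\Phi(F)\) count the sets shattered by
\(F\). The empty set of tests is counted exactly when \(F\ne\emptyset\).

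\emph{Shattered sets are small.} Suppose \(A\) shatters \(m\ge1\) tests
\((i_l,c_l)\). Their coordinates are distinct, since a number cannot be low at
one threshold and high at a larger one. Thus \(m\le N\). In \eqref{eq:width},
list each \(i_l\) exactly \(q=\lfloor N/m\rfloor\ge N/(2m)\) times among the
first \(qm\) positions, and fill the rest arbitrarily. Let \(\zeta_l\) be the
sum of the \(q\) multipliers assigned to test \(l\). Choose \(u\in A\), as a
function of the signs of the \(\zeta_l\), to be high at test \(l\) when
\(\zeta_l>0\) and low otherwise. The filler positions contribute mean zero, so
\[
NG\ge\sum_{l=1}^m\E\,\zeta_l(u_{i_l}-c_l)
\ge m\tau\sqrt{\frac q{2\pi}}\ge\tau\sqrt{\frac{mN}{4\pi}} .
\]
Therefore \(m\le m_0:=16\pi NG^2/\varepsilon^2\) and
\(\Phi(A)\le(J+1)^{m_0}\).

\emph{Halving.} Fix a test, and let \(F^+\) and \(F^-\) be the members of \(F\)
that are high and low there. A set shattered by either part omits the test and
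is shattered by \(F\). If both parts shatter it, then \(F\) also shatters it
with the test added. Hence \(\Phi(F^+)+\Phi(F^-)\le\Phi(F)\). Call the part
with the smaller count \emph{light}, breaking ties arbitrarily.

Remove from \(F\) the light parts of all \(J\) tests. What remains has diameter
at most \(\varepsilon\). Indeed, if \(u_i-v_i>2\tau\) and \(c\) is the least
grid point with \(c\ge v_i\), then \(v\) is low and \(u\) is high at \((i,c)\),
so one of them was removed.

It follows by induction that \((J+1)^k\) sets of diameter at most
\(\varepsilon\) cover \(F\) whenever \(\Phi(F)<2^{k+1}\). For \(k=0\), all
light parts are empty. For \(k\ge1\), each has count below \(2^k\), so
\(1+J(J+1)^{k-1}\le(J+1)^k\) sets suffice. Finally, take
\(k=\lfloor\log_2\Phi(A)\rfloor\le m_0\log_2(J+1)\) and note that
\(16\pi/\log2<73\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
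\emph{Approximation from below.} Fix any \(\beta_1,\ldots,\beta_T\) of norm at
most \(B_\beta\), centered or not, and let \(g\) and \(z\) vary. The resulting
residual vectors lie in \([-B,B]^N\) and satisfy \eqref{eq:width}. To check
this, note that the responses contribute mean zero and \(g\) contributes at
most \(N\mathscr G_N(\cG)\). The Gaussian vector \(-\gamma_j\beta_{t(i_j)}\)
multiplying \(z(x_{i_j})\) has covariance at most \(B_\beta^2I_d\). Adding an
independent centered Gaussian vector gives it the law of \(B_\beta\eta_j\), and
by Jensen's inequality this cannot decrease the expected supremum. Thus \(z\)
contributes at most \(NB_\beta\mathscr G_N(\cZ)\).

Let \(K=\lceil\log_2N\rceil\) and \(\varepsilon_k=2^{-k}B\), so that
\(B/(2N)\le\varepsilon_K\le B/N\). For \(k\in[K]\), round each \(\beta_t\) to
an \((\varepsilon_k/B_z)\)-net of the ball of radius \(B_\beta\). This moves
each residual by at most \(\varepsilon_k\). The net needs at most
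\(e^{2db/\varepsilon_k}\) points, and only the origin if
\(\varepsilon_k\ge b\). Apply Lemma~\ref{lem:cover} for each tuple of net
points, and select one vector \(w\) from each nonempty covering set. Every
\(u(h)\) is within \(2\varepsilon_k\) of a selected \(w\) in sup norm.

Let \(V_k\) consist of the vectors \((|w|-2\varepsilon_k)_+\), with operations
taken coordinatewise, and let \(V_0=\{0\}\). For every \(u=u(h)\) and
\(0\le k\le K\), there is then \(v^k\in V_k\) with
\begin{equation}\label{eq:below}
0\le v^k_j\le|u_j|\le v^k_j+4\varepsilon_k\qquad\text{for all }j\in[N].
\end{equation}
Moreover, \(\log|V_k|\le H_k\) for the nondecreasing sequence
\[
H_k=\frac{CNG^2\log^2(eN)}{\varepsilon_k^2}
+\frac{2Tdb}{\varepsilon_k}\mathbf 1\{\varepsilon_k<b\}.
\]

\emph{One union bound.} For each \(k\in[K]\), there are at most \(e^{2H_k}\)
vectors \(\xi=v^2-(v')^2\) with \(v\in V_k\) and \(v'\in V_{k-1}\). By
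Hoeffding's inequality, all of them, for all \(k\), satisfy
\[
\sum_j\sigma_j\xi_j\le\|\xi\|_2\sqrt{2(2H_k+2k+\Lambda)},
\]
except on an event of probability at most
\(\delta\sum_{k\ge1}e^{-2k}<\delta/4\). Outside that event, take any \(u=u(h)\)
and write
\[
u^2=\{u^2-(v^K)^2\}+\sum_{k=1}^K\{(v^k)^2-(v^{k-1})^2\}.
\]
By \eqref{eq:below}, the first term has \(\ell_1\) norm at most
\(8\varepsilon_K\|u\|_1\le8B\|u\|_2\). The \(j\)th entry of the \(k\)th
increment is at most \(16\varepsilon_k|u_j|\) in absolute value. Therefore
\[
\sum_j\sigma_ju_j^2
\le\|u\|_2\Big\{8B+32\sum_{k=1}^K\varepsilon_k\sqrt{H_k+k+\Lambda}\Big\}.
\]
We have \(K\le2\log(eN)\), \(\Lambda\ge1\) and
\(\sum_{k:\varepsilon_k<b}\sqrt{\varepsilon_k}\le4\sqrt b\). The expression in
braces is consequently at most
\[
C\big\{\sqrt N\,G\log^2(eN)+b\sqrt{Td}+B\sqrt\Lambda\big\}=C\sqrt N\,e_N .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
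Put \(\alpha=C_0\sqrt Ne_N\). Let \(u(h)\) and \(u'(h)\) be the residual
vectors on the data and on an independent copy of the data. Consider the event
\[
\mathcal A=\{\|u'(h)\|_2-\|u(h)\|_2>2\alpha\text{ for some }h\in\cH\}.
\]
Exchange the \(j\)th observations of the two samples whenever \(\sigma_j=-1\).
Both come from the same task, so the joint law is unchanged. The new residual
vectors \(\bar u,\bar u'\) satisfy
\[
\|\bar u'\|_2^2-\|\bar u\|_2^2=\sum_j\sigma_j\{(u_j')^2-u_j^2\},
\qquad
\|\bar u'\|_2+\|\bar u\|_2\ge\max\{\|u'\|_2,\|u\|_2\}.
\]
If \(\mathcal A\) occurs for the exchanged samples, some \(h\) therefore has
\[
\sum_j\sigma_j(u_j')^2+\sum_j(-\sigma_j)u_j^2>\alpha\|u'\|_2+\alpha\|u\|_2 .
\]
Condition on the two original samples and apply Proposition~\ref{prop:signs} to
each. This gives \(\Pr(\mathcal A)\le\delta/2\).

Now condition on the data alone, and put \(\rho=\{2N\cR(\hh)\}^{1/2}\). The
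variable \(\|u'(\hh)\|_2^2\) is a sum of independent terms in \([0,B^2]\) with
total mean \(\rho^2\), so its variance is at most \(B^2\rho^2\). If
\(\|u'(\hh)\|_2<\rho-2B\), then \(\rho^2-\|u'(\hh)\|_2^2>2B\rho\). By
Chebyshev's inequality, this has conditional probability at most \(1/4\). Hence
\[
\tfrac34\Pr\{\rho>\|u(\hh)\|_2+2\alpha+2B\}\le\Pr(\mathcal A)\le\delta/2 .
\]
Divide the inequality inside the probability by \(\sqrt{2N}\), and use
\(\|u(\hh)\|_2^2=2N\hR(\hh)\) and \(B/\sqrt N\le e_N\).
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:main}

It suffices to prove each bound with a fixed comparator \(h\in\cH\) in place of
the infimum. Indeed, along a sequence with
\(\cR(h)+\cP_\lambda(h)\downarrow R_\lambda^\ast\), the events on which the
bound holds decrease to the asserted event. For fixed \(h\),
Lemma~\ref{lem:penalty} and the definition of \(\hh\) give, with probability at
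least \(1-\delta\),
\begin{equation}\label{eq:basic}
\hR(\hh)\le\hR(h)+\hP_\lambda(h)\le\hR(h)+\cP_\lambda(h)+D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
This proof alone uses three further textbook tools \citep{blm}. Symmetrization
bounds the expected supremum of a centered empirical average by twice that of
the corresponding signed average. Contraction states that
\(\E\sup_v\sum_j\sigma_j\phi_j(v_j)\le L\,\E\sup_v\sum_j\sigma_jv_j\) for
\(L\)-Lipschitz maps \(\phi_j\). McDiarmid's inequality states that a function
of \(N\) independent variables, each of which can change it by at most \(c\),
exceeds its mean by more than \(c\sqrt{N\Lambda/2}\) with probability at most
\(\delta\).

Let \(W=\sup_{h'\in\cH}\{(\cR-\hR)(h')-(\cR-\hR)(h)\}\). The term at \(h\) has
mean zero, and the loss is \(B\)-Lipschitz on the range of the predictors.
Symmetrization and contraction give \(\E W\le2B\mathscr R_N(\mathcal F)\). A
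difference of two losses lies in \([-B^2/2,B^2/2]\), so one observation changes
\(W\) by at most \(B^2/N\). Thus
\(W\le2B\mathscr R_N(\mathcal F)+B^2\sqrt{\Lambda/(2N)}\) with probability at
least \(1-\delta\). On the event \eqref{eq:basic}, we have
\(\cR(\hh)\le\cR(h)+\cP_\lambda(h)+D+W\). Subtracting \(\cR(f^\ast)\) proves
the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put \(Q=\cR(h)+\cP_\lambda(h)+D\). The losses at \(h\) lie in \([0,B^2/2]\).
Bernstein's inequality and \eqref{eq:basic} give, with probability at least
\(1-2\delta\),
\[
\hR(\hh)\le Q+B\sqrt{\frac{Q\Lambda}N}+\frac{B^2\Lambda}{2N}
\le\big(\sqrt Q+e_N\big)^2 .
\]
By Lemma~\ref{lem:root}, \(\cR(\hh)^{1/2}\le\sqrt Q+Ce_N\) with probability at
least \(1-3\delta\). This proves \eqref{eq:root}. Squaring \eqref{eq:root},
applying \eqref{eq:compare} and subtracting \(\cR(f^\ast)\) gives
\eqref{eq:optimistic}.
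\end{proof}

\end{document}
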